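# Event-Driven Distributed Optimization over Asynchronous Directed Networks with Polylogarithmically Many Transmissions per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often the nodes of an unknown directed network must transmit in order to minimize a sum of quadratic costs exactly and then stop, when delays are arbitrary. Nodes are given a polynomial upper bound on the network size. If each node knows its in-degree, we show that polylogarithmically many broadcasts per node suffice on every strongly connected digraph. For $n$ nodes and $m$ links this gives $\tilde O(m)$ messages, compared with the classical $O(nm)$, although the messages are long. If in-degrees are unknown, we prove that $\Omega(n^2)$ messages are necessary, even with bounded degrees, a known diameter, and messages of any length. A second algorithm matches this bound up to logarithmic factors on all strongly connected digraphs, using out-degrees and short quantized messages. Both algorithms are randomized. The main tool is a decomposition of a digraph that every node can compute from upstream information alone.

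## I. Introduction

Event-driven algorithms let a node stay silent until it has something useful to report. They are attractive when each transmission has a large fixed cost, such as waking a radio or acquiring a channel. Silence makes termination difficult, however, because a neighbor that has finished looks like one that is slow. Over one-way links, a node cannot resolve this by asking for an acknowledgment.

This difficulty is visible in the work of Rikos et al. [1], who minimize quadratic costs over digraphs with quantized, event-driven updates. Their stopping test runs max- and min-consensus, which uses every link at every step. Its asynchronous version also needs a known bound $\mathcal B$ on the delays. This raises two questions. Can the whole computation, including the stopping test, use few transmissions? What is the cost of giving up the bound $\mathcal B$?

Other quantized averaging algorithms for digraphs also stop transmitting after finitely many steps [2], [3], and the number of synchronous rounds needed for aggregation is studied in [4], [5]. For asynchronous networks with two-way links, a nearly linear number of messages has long been known to suffice [6]. The same holds for Eulerian digraphs [7]. For general digraphs of diameter $D$, the best published asynchronous bounds we know are $O(mD)$ long messages, by lock-step flooding [8], and $O(nm)$ short messages, by the algorithms of Gafni and Afek [9], [10]. Both bounds can be quadratic in $n$ on sparse networks and cubic on dense ones.

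**Main Contributions.** We show that the answer depends on whether a node knows how many nodes it listens to.

- With known in-degrees, every node computes the exact solution and halts after polylogarithmically many broadcasts, under arbitrary delays (Algorithm 1, Theorem 1). In fact, every node learns the whole network and all local costs. This is our main result.
- With only out-degrees known, $\tilde O(n^2)$ messages of logarithmic length suffice (Algorithm 2, Theorem 2).
- With unknown in-degrees, $\Omega(n^2)$ messages are necessary on networks with $O(n)$ links, even to approximate the solution to within one quantization level (Theorem 3).

Algorithm 1 builds on several earlier ideas. Doubling the radius of a clustering is familiar from synchronizers for two-way links [11], [12]. Our decomposition is a variant of directed low-diameter decomposition [13], [14], [15]. It uses the ranks and geometric radii of [16], the forward/backward split of [17], a halving argument of the kind used in [18], and the min-hash identity [19]. The cited directed decompositions use information about what lies *downstream* of a node, which the node need not have when links are one-way. The new ingredient is a decomposition that depends only on upstream information and comes with communication trees of low overlap. Algorithm 2 grows a strongly connected set along a walk, as in [10], [20], and uses sampled threshold counting, as in [21].

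**Paper Organization.** Sections II and III give the model and the problem. Section IV states the algorithms and results. Section V discusses applications and compares bounds, and Section VI concludes. The proofs are in the appendices.

## II. Notation and Preliminaries

**Notation.** The integer $N\ge n$ is an upper bound on the number of nodes, and $\tilde O(\cdot)$ hides powers of $\log N$. Throughout,
$$L=\lceil 1000\ln N\rceil,\qquad \Lambda=60L^4 .$$
We do not optimize constants or logarithmic factors.

**Network Preliminaries.** The network is a digraph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes, $m$ links, and diameter $D$. A link $u\to w$ carries messages from $u$ to $w$ only. For $U\subseteq\mathcal V$, let $d_U$ denote distance in the subgraph induced by $U$. The *in-ball* of $v$ is
$$\mathcal I_U(v,r)=\{u\in U: d_U(u,v)\le r\}.$$
We omit the subscript when $U=\mathcal V$.

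Links are reliable and first-in first-out. A node wakes at an arbitrary time, at the latest when its first message arrives. It acts only on waking or on receiving a message. Delays, including processing delays, are finite and otherwise arbitrary. They are chosen by a scheduler that sees the entire past but not future coin tosses.

A *message* is one use of one link. A *broadcast* sends the same message on all out-links of a node. If all wake-up times and delays happen to be at most $\mathcal B$, an execution with $T$ transmissions ends by time $(T+1)\mathcal B$, because a causal chain contains each transmission at most once.

## III. Problem Formulation

Node $v$ holds the cost $f_v(x)=\frac12\alpha_v(x-\rho_v)^2$. Here $\alpha_v>0$ and $y_v=\alpha_v\rho_v$ are integers of magnitude at most $M$. The minimizer of $\sum_v f_v$ is
$$x^*=\frac{\sum_v y_v}{\sum_v\alpha_v}. \tag{1}$$

**P1:** Every node must output the fraction (1), irrevocably, and halt.

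Our aim is to solve P1 with as few transmissions as possible.

## IV. Event-Driven Distributed Solution

Both algorithms use the following assumptions.

**Assumption 1.** The digraph $\mathcal G$ is strongly connected.

**Assumption 2.** All nodes know the same bound $N\ge n$ and have private random bits.

Neither algorithm needs a leader, preassigned identifiers, the diameter, or a delay bound.

### A. Solution with Known In-Degrees

**Assumption 3.** Each node knows its in-degree.

If nodes start together and know a delay bound $\mathcal B$, as in [1], they can satisfy Assumption 3 by broadcasting once and counting the arrivals during the first $\mathcal B$ time units.

The algorithm repeatedly doubles the radius of the in-ball that each node knows. Nodes use their current knowledge to work out who should wait for whom during the next doubling.

**Step 1. Initialization.** Each node draws an $L$-bit identifier, broadcasts it, and waits for the identifiers of all its in-neighbors. It then forms its *record*. This contains its identifier, its cost, its in-neighbors' identifiers, and all the random variables it will use in Step 2.

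Every later broadcast carries the sender's identifier, a tag naming the step it belongs to, and all records that the sender holds but has not yet broadcast. We say that $v$ *knows radius $t$* if it holds the records of all nodes in $\mathcal I(v,t)$.

**Step 2. Decomposing at Scale $R$.** For an integer $R\ge1$, put
$$\beta=\frac1{12LR},\qquad \Delta=12L^2R,\qquad b_\ell=(L-\ell)\Delta\quad(0\le\ell\le L).$$
We define an ordered partition of $\mathcal V$ into *pieces*, which are refined further, and *clusters*, which are final. Initially $\mathcal V$ is the only piece. For each level $\ell=1,\dots,L$, every node $p$ has the following independent random variables:

- two uniform $L$-bit ranks $\pi(p)$ and $\pi'(p)$, with ties broken by identifier;
- a radius $s(p)=b_\ell+\min(\Gamma,\Delta)$, where $\Pr[\Gamma=j]=\beta(1-\beta)^j$ for $j\ge0$;
- a radius $r(p)$, uniform in $\{b_\ell,\dots,b_\ell+\Delta-1\}$.

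At level $\ell$, each piece $U$ is refined in place as follows.

(a) For $v\in U$, let $J(v)=\{p\in U:d_U(p,v)\le s(p)\}$. The *pivot* of $v$ is the member of $J(v)$ with least $\pi$. Nodes with the same pivot form a *class*. Replace $U$ by its classes, in decreasing order of the ranks of their pivots.

(b) Let $W$ be a class with pivot $p$. If $W\cap J(p)$ is empty, $W$ becomes a piece. Otherwise, the *center* $q$ of $W$ is the member of $W\cap J(p)$ with least $\pi'$. Put
$$O=\{v\in W:d_W(q,v)\le r(p)\},\qquad S=\{v\in W:d_W(v,q)\le r(p)\},\qquad K=O\cap S .$$
Replace $W$ by the piece $W\setminus O$, the cluster $K$, and the piece $O\setminus K$, in this order, omitting empty sets.

The cluster $K$ is given two shortest-path trees in $W$: an *in-tree* on $S$ directed toward $q$, and an *out-tree* on $O$ directed away from $q$. Each node's parent is the eligible neighbor with least identifier.

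Any piece remaining after level $L$ is split into *leftover* singleton clusters, ordered by identifier. A link is *backward* if its head lies in an earlier cluster than its tail.

This step needs no communication. Lemma 1 shows that a node knowing radius $\Lambda R$ can compute its own part of the decomposition.

**Step 3. Sweeping a Decomposition.** A node is *ready* once it has received DONE from every in-neighbor in an earlier cluster. The following rules run concurrently for every cluster $K$ formed in (b).

- A node of $S$ waits for UP from all its children in the in-tree. If it belongs to $K$, it also waits until it is ready. It then broadcasts UP, or DOWN if it is the center.
- A node of $O\setminus\{q\}$ broadcasts DOWN after receiving DOWN from its parent in the out-tree.
- A node of $K$ broadcasts DONE immediately after its DOWN.

A leftover singleton broadcasts DONE when it is ready. A node finishes the sweep when it has made all the broadcasts assigned to it. Messages for a sweep that it has not yet started are buffered.

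**Step 4. Stopping.** Suppose a node holds the record of every in-neighbor named in its records. By strong connectivity it then holds all records, so it can compute $D$ and $x^*$. It keeps participating until the test in Algorithm 1 succeeds.

---
**Algorithm 1** Optimization with Known In-Degrees

**Input:** $N$, the in-degree, and the local cost.

**Initialization:** Perform Step 1. Then perform $\Lambda$ lock-step rounds, each consisting of one broadcast and a wait for the corresponding broadcasts of all in-neighbors.

**Iteration:** For phases $j=0,1,\dots$, with $R=2^j$:

1. If all records are held and $\Lambda R\ge D$, output (1) and halt.
2. Evaluate $L$ independent decompositions at scale $R$. If a required record is missing, halt without output.
3. Perform $\Lambda$ *passes*. A pass sweeps each of the $L$ decompositions once, in a fixed order.
---

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-1/N$, Algorithm 1 solves P1 under every schedule, and each node makes*
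$$O(\log^6N\cdot\log 2D)$$
*broadcasts. In particular, $\tilde O(m)$ messages are sent.*

*Proof.* See Appendix A.

**Remark 1.** A node that never transmits cannot influence the other nodes, so the number of broadcasts is optimal up to the polylogarithmic factor. Since every node learns all records, the same bound holds for leader election, all-to-all gossip, and any other function of the network and its inputs.

**Remark 2.** Each node forwards each record at most once, so it sends $\tilde O(m+n\log M)$ bits in total, comparable to plain flooding of the topology. The saving in Theorem 1 is in the number of transmissions. A single broadcast may contain many records.

### B. Quantized Solution with Unknown In-Degrees

We now replace Assumption 3 by the local knowledge used in [1].

**Assumption 4.** Each node knows its out-degree and can address its out-links by port number.

We first describe a single *explorer*, which is a token started by one node.

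**Step 1. Walking and Probing.** The token counts its steps, and $X_t$ is its position after $t$ steps. The *name* of a node is the step at which it is first visited. At that moment the node sends on each out-link a *probe* containing its name and the port number. Nodes store all probes they receive, even before being visited.

Nodes also record the step and port of every departure of the token, and the tail name and port of every link by which it arrives. Let $H$ be the set of links that the token has crossed. Let $T_t$ consist of the last departure link, during the first $t$ steps, of each node in $\{X_0,\dots,X_t\}\setminus\{X_t\}$.

Let $C$ be the strongly connected component of $H$ containing the token. Its *home* is its member with least name. Lemma 5 shows that $T_t$ is a tree directed toward $X_t$, and that $C$ consists of all visited nodes whose names are at least that of the home.

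**Step 2. Polling.** While the token rests at the home at step $t$, the home can *poll* $C$. It floods a query along $H$, carrying $t$, its own name, and an instruction. Each copy indicates whether its link belongs to $T_t$.

A node waits for the query on all its incoming $H$-links from $C$, and for a reply on those that belong to $T_t$. It then adds its own contribution and replies along $T_t$. The home thus obtains a sum over $C$ with at most $|H|+|C|$ messages.

**Step 3. Testing a Link.** To *test* a link $u\to w$ with $u\in C$, the token follows $T_{\mathrm{name}(u)}$ from the home to $u$ and crosses the link. If $w$ is new, it becomes the home. Otherwise the token follows $T_t$ to its root, where $t$ is the step carried by the last poll that $w$ received. Lemma 5 shows that this root is the current home.

A link with both ends in $C$ is *internal*. A test changes $C$ exactly when the tested link is not internal.

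**Step 4. Running Many Explorers.** On waking, every node starts an explorer with a random $L$-bit identifier and a random *grade*. The grade lies in $\{0,\dots,\lceil\log_2N\rceil\}$ and is at least $j$ with probability $2^{-j}$ for each $j$ in this range.

Explorers keep separate states and tag their messages. A node admits at most $L$ explorers of each grade and discards the tokens of any others. When a node first obtains the result, it outputs it, forwards it on all out-links, and halts.

---
**Algorithm 2** Quantized Optimization with Unknown In-Degrees

**Input:** $N$, the out-degree, and the local cost.

**Initialization:** Start an explorer as in Step 4.

**Iteration:** Each explorer repeats the following *round* from its home.

1. Poll $C$, instructing each node to *freeze* the set of probes it has so far received from $C$. Let $P$ be the set of links with tail in $C$ whose probes are not frozen. The poll returns $|P|$. If $|P|=0$, obtain both sums in (1) by polling and announce the result.
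2. Up to $L$ times, draw a link independently and uniformly from $P$ and test it. As soon as $C$ changes, start a new round.
3. If all $L$ links were internal, announce $\eta=\min(1,4L/|P|)$ by a poll, at step $t$, say. Until its next freeze, each node of $C$ tosses a coin of bias $\eta$ for every unfrozen probe from $C$ that it holds or receives. On heads it sends an *alarm* along $T_t$. Start a new round once this poll has ended and $\lceil\eta|P|/4\rceil$ alarms of this round have reached the home.
---

The set $P$ is never listed. Order links by tail name and port. One poll counts the links of $P$ below a given bound, by subtracting frozen probes from out-links. Binary search therefore finds the $i$-th link of $P$, for a uniformly chosen $i$.

**Theorem 2.** *Under Assumptions 1, 2 and 4, for every scheduler, with probability at least $1-1/N$, Algorithm 2 solves P1 using $O(n^2\log^7N)$ messages of $O(\log N+\log M)$ bits each.*

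*Proof.* See Appendix B.

### C. Lower Bound with Unknown In-Degrees

**Theorem 3.** *For every even $k\ge2$ there is a family of instances on strongly connected digraphs with $8k\le n\le11k$, in-degrees at most $2$, out-degrees at most $3$, diameter $8k-2$, $\alpha_v=1$, and $\rho_v\in\{0,16\}$, for which the following holds.*

*Suppose nodes have distinct identifiers and know $D$, $N=11k$, and their out-neighbors' identifiers, but not their in-degrees. Consider any algorithm, with messages of any length, that on every instance and under every scheduler makes all nodes output a number within $1$ of $x^*$ with probability at least $2/3$. Then, on some instance and under some scheduler, it sends at least $k^2/12=\Omega(n^2)$ messages in expectation.*

*Proof.* See Appendix C.

**Remark 3.** On these networks Algorithm 1 sends $\tilde O(n)$ messages. Telling each node one bit, namely whether its in-degree is one or two, therefore reduces the cost from quadratic to nearly linear.

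## V. Applications

### A. Task Scheduling

In the scheduling problem of [1], take $\alpha_v$ to be the capacity of server $v$, and $y_v$ to be its existing load plus its incoming demand. Then $x^*$ is the common utilization, and server $v$ should carry total load $\alpha_vx^*$. Both algorithms compute this value exactly without a bound on the response times of the servers.

### B. Repeated Model Aggregation

On a fixed network, the long messages of Algorithm 1 are needed only once. Afterward, all nodes can compute the same shortest-path in-tree and out-tree, rooted at the least identifier. In each later aggregation, partial sums of the weighted quantized models move up the first tree and the totals move down the second. Every node broadcasts at most twice, and every causal chain has at most $2D$ messages.

### C. Comparison with Current Literature

| Method | Knowledge | Messages | Length |
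|---|---|---|---|
| Mass splitting [1] | out-degree, $D$, $\mathcal B$ | at least $m$ per iteration | short |
| Lock-step flooding [8] | in-degree, identifiers | $O(mD)$ | long |
| Afek and Gafni [10] | incident links, identifiers | $O(nm)$ | short |
| Theorem 1 | in-degree, $N$ | $\tilde O(m)$ | long |
| Theorem 2 | out-degree, $N$ | $\tilde O(n^2)$ | short |
| Theorem 3 | out-neighbors, $D$, $N$ | $\Omega(n^2)$ | any |

The methods of [8] and [10] are deterministic, and those of [10] use little memory. Lock-step flooding takes time $O(D\mathcal B)$, whereas our time bound for Algorithm 1 is $\tilde O(n\mathcal B)$. Our improvements are asymptotic, and the constants are large.

## VI. Conclusions and Future Directions

When in-degrees are known, exact optimization with termination over an asynchronous directed network needs only polylogarithmically many transmissions per node. When they are unknown, the worst-case number of messages is $n^2$ up to logarithmic factors, and short messages attain it.

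We have not determined whether Theorem 1 can be achieved with messages of logarithmic length, deterministically, or in time $\tilde O(D\mathcal B)$.

## Appendix A. Proof of Theorem 1

Lemmas 1–3 concern one decomposition at scale $R$, and Lemma 4 concerns one sweep. The proof of the theorem follows them.

**Lemma 1.** *A node that knows radius $\Lambda R$ can determine all its duties in Step 3, including which in-neighbors it must wait for.*

*Proof.* The *label* of a node lists, for each level so far in which it took part, its pivot's rank and identifier and the part of the class into which it fell. Two nodes share a piece exactly when they are unclustered and have equal labels. Final labels and identifiers determine the relative order of any two clusters.

Let $b=b_0$, which bounds all radii. Suppose that the records and the labels after level $\ell-1$ are known on $\mathcal I(v,4b)$. For any node $x$, the set $J(x)$ and the pivot of $x$ are determined by this information on $\mathcal I(x,b)$. Hence they are known for all $x\in\mathcal I(v,3b)$.

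The pivot $p$ of $v$ lies in $\mathcal I(v,b)$, so $J(p)\subseteq\mathcal I(v,2b)$. Thus $W\cap J(p)$ is known, and so is the center $q$, if there is one. Every path of length at most $r(p)$ ending at $q$ lies in $\mathcal I(v,3b)$. Hence $S$ and the entire in-tree are known. Every such path from $q$ to $v$ lies in $\mathcal I(v,b)$. Hence $v$ can determine whether it lies in $O$, and can find its parent in the out-tree.

By induction, the label and duties of $v$ at level $\ell$ depend only on the records in $\mathcal I(v,4\ell b)$. The final labels of its in-neighbors require radius at most $4Lb+1\le60L^4R=\Lambda R$. ∎

In the next two lemmas we treat ranks as independent uniform real numbers. They can be coupled with the $L$-bit ranks so that all orders agree, except with probability at most $2Ln^22^{-L}$.

**Lemma 2.** *The probability that some node is leftover is at most $n^2(0.99)^L$.*

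*Proof.* Fix $v$. Let $\Phi_\ell=|\mathcal I_{U'}(v,b_\ell)|$ if $v$ lies in a piece $U'$ after level $\ell$, and let $\Phi_\ell=0$ if $v$ is already in a cluster. Then $\Phi_0\le n$, and $\Phi_L=1$ if $v$ is leftover. It suffices to prove that, conditional on the earlier levels,
$$\mathbb E\,\Phi_\ell\le0.99\,\Phi_{\ell-1}. \tag{2}$$

Assume that $v$ lies in a piece $U$ before level $\ell$, and fix all radii of level $\ell$. Write $J=J(v)$ and $h=|J|$. Since $b_\ell\le s(\cdot)\le b_{\ell-1}$,
$$\mathcal I_U(v,b_\ell)\subseteq J\subseteq\mathcal I_U(v,b_{\ell-1}).$$
The pivot $p$ of $v$ is uniform in $J$. Let $W$ be the class of $v$, and let $Y=\mathcal I_W(v,b_\ell)$. The set counted by $\Phi_\ell$ is contained in $Y$, and
$$\Phi_\ell\le|Y|\le|J\cap W|\le h\le\Phi_{\ell-1}.$$

A node $u\in J$ belongs to $W$ exactly when the least-ranked member of $J(u)\cup J$ lies in $J(u)\cap J$. This has probability
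$$\theta(u)=\frac{|J(u)\cap J|}{|J(u)\cup J|}.$$
If the mean of $\theta$ over $J$ is at most $0.99$, then $\mathbb E|J\cap W|\le0.99h$, and (2) follows.

Otherwise, Markov's inequality gives $\theta(p)\ge0.9$ with probability at least $0.9$. Fix any ranking $\pi$ for which this holds. We claim that
$$\mathbb E[\Phi_\ell\mid\pi]\le0.9h. \tag{3}$$
This gives $\mathbb E\,\Phi_\ell\le0.91h$, and hence (2).

If $|Y|\le0.9h$, then (3) is immediate, so assume $|Y|>0.9h$. From $\theta(p)\ge0.9$ we obtain
$$|J\setminus J(p)|\le0.1h,\qquad |J(p)|\le h/0.9 .$$
Hence $Z=Y\cap J(p)$ has at least $0.8h$ elements. Since $Z\subseteq W\cap J(p)$, the center $q$ exists, and it is uniform in $W\cap J(p)$. It therefore lies in $Z$ with probability at least $0.72$, and conditional on this it is uniform in $Z$.

If $q\in Z$, then $d_W(q,v)\le b_\ell\le r(p)$, so $v\in O$. Either $v$ joins the cluster or its new piece is $O\setminus K$. Thus every node $u$ counted by $\Phi_\ell$ satisfies
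$$d_W(q,u)\le r(p)<d_W(u,q). \tag{4}$$
The set $W$ and the radius $r(p)$ are already fixed, and (4) cannot hold for both $(q,u)$ and $(u,q)$. On average over $q\in Z$, at most half of the nodes $u\in Z$ satisfy it. Consequently,
$$\mathbb E[\Phi_\ell\mid\pi,\ q\in Z]\le h-|Z|/2\le0.6h .$$
It follows that $\mathbb E[\Phi_\ell\mid\pi]\le(1-0.72\cdot0.4)h$, which proves (3). ∎

**Lemma 3.** *A fixed path with at most $R$ links contains no backward link with probability at least $1/2$. This also holds with $L$-bit ranks.*

*Proof.* Condition on the levels before $\ell$, and consider a link $u\to w$ inside a piece $U$.

Suppose that (a) places $w$ before $u$. Then the pivot $p$ of $u$ has smaller rank than the pivot of $w$, so $p\notin J(w)$. This forces $s(p)=d_U(p,u)$.

Fix the ranks, and reveal the radii $s(\cdot)$ in increasing order of rank until the first node $p$ with $s(p)\ge d_U(p,u)$ is found. By memorylessness, conditional on this being $p$, the event $s(p)=d_U(p,u)<b_{\ell-1}$ has probability at most $\beta$. The remaining case is that $s(p)$ takes its maximum value $b_{\ell-1}$. The probability that this happens for any node at any level is at most $nL(1-\beta)^\Delta\le nLe^{-L}$.

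Suppose instead that $u$ and $w$ share a class $W$ and that (b) places $w$ before $u$. There are two possibilities.

- If $u\in O$ and $w\notin O$, then $r(p)=d_W(q,u)$.
- If $u\in O\setminus K$ and $w\in K$, then $r(p)=d_W(w,q)$.

The radii $r(\cdot)$ play no role in choosing $W$, $p$ or $q$ at this level, so each possibility has probability at most $1/\Delta\le\beta$.

Apart from these cases, a link can become backward only between leftover nodes. Summing over links and levels, and including Lemma 2 and the coupling of ranks, the failure probability is at most
$$3RL\beta+nLe^{-L}+n^2(0.99)^L+2Ln^22^{-L}.$$
The first term equals $1/4$, and the others sum to less than $1/4$. ∎

**Lemma 4.** *If all nodes start a sweep knowing their duties, then all finish it, each with at most $2L+1$ broadcasts. If a path from $u$ to $v$ has no backward link, then $v$ finishes the sweep holding every record that $u$ held when $u$ started it.*

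*Proof.* A node belongs to at most one class per level. It therefore broadcasts at most one UP and one DOWN per level, and one DONE.

For termination, use induction along the order of the clusters. Once all earlier clusters have sent DONE, every node of $K$ eventually becomes ready. A node of $S\setminus K$ waits only for its children in this tree. Hence the UP messages reach $q$, the DOWN messages reach all of $O$, and every node of $K$ sends DONE. The case of a leftover singleton is immediate. Every duty belongs to some cluster, so all duties are completed.

Say that a record *enters* $K$ if some member holds it when making its first broadcast for $K$. The two trees carry such a record to every member before that member sends DONE. If a link leads from $K$ to a later cluster $K'$, its head waits for that DONE before its first broadcast for $K'$. So the record also enters $K'$. The initial records of $u$ enter the cluster of $u$, and the claim follows along the path. ∎

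*Proof of Theorem 1.* Each record contains the random variables for the phases $0\le j\le\lceil\log_2N\rceil$. Fix a shortest path for every ordered pair of nodes. Consider the event that:

- all identifiers are distinct; and
- for each of these phases $j$ and each fixed path of length at most $2^j$, at least one of the $L$ decompositions of phase $j$ has no backward link on that path.

By Lemma 3 and independence, this event fails with probability at most $(\lceil\log_2N\rceil+2)n^22^{-L}\le1/N$. It does not depend on the schedule. Assume that it holds.

We show by induction that every node reaches phase $j$ knowing radius $\Lambda2^j$, up to the first $j$ with $\Lambda2^j\ge D$. The lock-step rounds establish this for $j=0$.

Let $R=2^j$ and suppose $\Lambda R<D$. No node passes the stopping test. By Lemma 1 all nodes know their duties, and by Lemma 4 all sweeps finish in turn.

If every node starts a pass knowing radius $t$, then Lemma 4 gives $v$ the records of $\mathcal I(u,t)$ for every $u\in\mathcal I(v,R)$. Thus $v$ ends the pass knowing radius $t+R$. After $\Lambda$ passes, all nodes know radius $2\Lambda R$, which completes the induction.

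At the first $j$ with $\Lambda2^j\ge D$, every node holds all records, outputs (1), and halts. Initialization costs $\Lambda+1$ broadcasts per node. Each of the at most $\lceil\log_2D\rceil$ completed phases costs at most $\Lambda L(2L+1)=O(L^6)$ more. ∎

## Appendix B. Proof of Theorem 2

We first establish the properties of the walk, and then bound the cost of one explorer.

**Lemma 5.** *For one explorer, the following hold.*

*(i) $T_t$ is a tree on $\{X_0,\dots,X_t\}$ directed toward $X_t$.*

*(ii) The strongly connected components of $H$ are consecutive intervals in the order of names. The last one is $C$, and no link of $H$ leaves it.*

*(iii) Every test ends with the token at the home of $C$.*

*Proof.* (i) A last departure leads to a node whose last visit is later. Following these links therefore ends at $X_t$.

(ii) We prove the claim together with the fact that the only links of $H$ between components lead from each component to the next. A step inside $C$ preserves both properties. A step to a new node appends a singleton component. A step to an earlier component merges that component with all later ones.

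(iii) The home has name at most $\mathrm{name}(u)$, so it lies in $T_{\mathrm{name}(u)}$, and the token reaches $u$. If $w$ is new, the claim is clear.

Otherwise, recall that every component is polled when it is formed, before any further test. So the last poll received by $w$ came from the home of the component that contained $w$ just before this test. By (i), the token reaches that node. By (ii), it is also the home after any merge. These routes use only existing links of $H$, so they do not change the components. ∎

By (i) and (ii), a query reaches exactly $C$, and $T_t$ restricted to $C$ is a tree toward the home. Polls therefore finish and return the correct sums, as long as no node has halted. If $|P|=0$, then every link with tail in $C$ has its head in $C$. Strong connectivity gives $C=\mathcal V$, so an announced result is correct.

**Lemma 6.** *Except with probability at most $N^{-100}$, the following hold for an explorer. If it visits $\nu$ nodes, it sends $O(\nu nL^5)$ messages of $O(\log N+\log M)$ bits. If its token is never discarded and no other explorer announces a result, it announces one.*

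*Proof.* Condition on the history up to the end of the first poll of a round, so that $P$ is fixed. If fewer than half of the links of $P$ are internal, the round reaches item 3 with probability at most $2^{-L}$.

Suppose that item 3 is reached and at least half of $P$ is internal. If the wait never ended and no node halted, at least $\lceil|P|/2\rceil$ coins would be tossed, because every probe is eventually delivered. Each coin corresponds to a different link of $P$, and that link's probe is frozen in the next round.

If $|P|\le4L$, then $\eta=1$. The wait ends, removes at least a quarter of $P$, and produces at most $4L$ alarms.

If $|P|>4L$, the home waits for $L$ alarms. The scheduler cannot see future tosses, so we may read the coins, in the order they are tossed, from one independent Bernoulli$(4L/|P|)$ sequence. By Chernoff bounds, each of the following fails with probability at most $e^{-L/6}$:

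- the first $\lceil|P|/2\rceil$ coins contain at least $L$ heads;
- the first $\lfloor|P|/8\rfloor$ coins contain fewer than $L$ heads;
- the first $|P|$ coins contain at most $8L$ heads.

So, except with probability $4e^{-L/6}$, a round produces at most $8L$ alarms and, unless a discarded token or a halted node interrupts it, does one of three things. It announces the result, changes $C$, or reduces $|P|$ to at most $\frac78|P|$.

A change of $C$ either visits a new node or decreases the number of components. Hence there are at most $2\nu$ changes. Since $|P|\le N^2$, there are at most $L$ rounds with the same $C$, provided no round is exceptional. A union bound over the first $(2n+1)L$ rounds shows that, except with probability $N^{-100}$, none is exceptional and there are at most $(2\nu+1)L$ rounds.

There are then $O(\nu L^2)$ tests. Each adds at most one link to $H$ and moves the token $O(\nu)$ steps. Thus $|H|=O(\nu L^2)$, all counters have $O(\log N)$ bits, and each binary search takes $O(L)$ polls.

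The $O(\nu L^3)$ polls cost $O(\nu^2L^5)$ messages. Token moves and alarms cost $O(\nu^2L^2)$, and probes cost at most $\nu n$. ∎

*Proof of Theorem 2.* Explorer identifiers are distinct except with probability $n^22^{-L}$.

We claim that the highest grade present belongs to at most $L$ explorers, except with probability $2e^{-L/6}$. This is trivial if $n\le L$. Otherwise choose $j$ with $L/4<n2^{-j}\le L/2$. By Chernoff bounds, the number of explorers of grade at least $j$ lies between $1$ and $L$, except with the stated probability.

With probability at least $1-1/N$, these two events hold and Lemma 6 holds for all $n$ explorers. A token of the highest grade is then never discarded, so some explorer announces a result. The result is correct, and it reaches every node using $m$ messages in total.

Each node admits $O(L^2)$ explorers, so the values of $\nu$ sum to $O(nL^2)$. Lemma 6 gives $O(n^2L^7)$ messages. ∎

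## Appendix C. Proof of Theorem 3

We construct the instances and a scheduler that reveals them one stage at a time. We then show that each stage is likely to send information along a long path.

**Instances.** Start with a node $z$ and two cycles
$$z\to a^c_1\to\cdots\to a^c_{4k-1}\to z,\qquad c\in\{0,1\}.$$
For $1\le t\le k$ and a word $\sigma\in\{0,1\}^{t-1}$, the digraph $\mathcal G_\sigma$ also has $t$ *stages*. Stage $i$ consists of nodes $g_i,h_i^0,h_i^1$. The additional links are:

- $z\to g_1$, and $g_i\to h_i^c$ for all $i\le t$ and both $c$;
- $h_i^{\sigma_i}\to a^{\sigma_i}_{2i+1}$ and $h_i^{1-\sigma_i}\to g_{i+1}$, for $i<t$;
- $h_t^c\to a^c_{2t+1}$, for both $c$.

These node names serve as identifiers. There are $8k-1+3t$ nodes, and the degree bounds hold.

Give $z,a_j^c,g_i,h_i^c$ the depths $0,j,2i-1,2i$, respectively. Every link raises the depth by one, except the two links into $z$. Hence all distances to and from $z$ are at most $4k-1$. The distance from $a^0_1$ to $a^1_{4k-1}$ is $8k-2$, so this is the diameter.

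Set $\rho_v=16$ on the stages $i>k/2$, and $\rho_v=0$ elsewhere. Then $x^*=0$ if $t\le k/2$, and $x^*\ge24/11>2$ if $t=k$. No output is acceptable in both cases.

**Scheduler.** All nodes wake at the start. In epoch $0$, only links with tail on the two cycles are *enabled*. Epoch $i$, for $1\le i\le t$, also enables the link into $g_i$, the links out of $g_i$, and the links from stage $i$ to the cycles.

The scheduler always delivers a message from a nonempty enabled link whose tail has least depth, breaking ties by a fixed order on link names. An epoch ends when all enabled links are empty.

Suppose that on some instance an epoch is infinite with probability $\varepsilon>0$. Switch to any fair schedule after $\lceil k^2/\varepsilon\rceil$ deliveries. The expected number of messages is then at least $k^2$, which proves the theorem. We may therefore assume that all epochs are finite almost surely. All links are enabled in epoch $t$, so every message is delivered.

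Let $E_i(\sigma)$ be the event that $z$ receives a message during epoch $i$ on $\mathcal G_\sigma$.

**Lemma 7.** *If $1\le i\le k/2$ and $\sigma^0,\sigma^1\in\{0,1\}^{k-1}$ differ only in position $i$, then*
$$\Pr[E_i(\sigma^0)]+\Pr[E_i(\sigma^1)]\ge1/3 .$$

*Proof.* Index the words so that $\sigma^c_i=c$, and let $\tau$ be their common prefix of length $i-1$. Couple the executions on $\mathcal G_{\sigma^0}$, $\mathcal G_{\sigma^1}$ and $\mathcal G_\tau$ by giving equally named nodes the same random bits. Since in-degrees are unknown, the three executions have identical deliveries through epoch $i-1$.

Consider epoch $i$ before any delivery to $z$. Links are emptied in order of depth. For each $c$, the nodes $g_i$, $h_i^c$ and $a_1^c,\dots,a_{4k-1}^c$ have the same initial knowledge in $\mathcal G_\tau$ as in $\mathcal G_{\sigma^c}$. By induction on depth, they receive the same messages in the same order in both executions, and so they send the same messages.

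Suppose that neither $E_i(\sigma^0)$ nor $E_i(\sigma^1)$ occurs. Then neither $a^0_{4k-1}$ nor $a^1_{4k-1}$ sends a message during epoch $i$ on $\mathcal G_\tau$. This is the last epoch of that instance, so $z$ receives nothing after epoch $i-1$.

If $z$ has not produced an output by then, the algorithm fails on $\mathcal G_\tau$. If it has, it produces the same output on $\mathcal G_{\sigma^0}$, and the algorithm fails on at least one of these two instances. The probability of a failure on either is at most $2/3$. ∎

*Proof of Theorem 3.* Choose $\sigma$ uniformly from $\{0,1\}^{k-1}$. Pairing words as in Lemma 7 gives $\Pr[E_i(\sigma)]\ge1/6$ for each $1\le i\le k/2$.

All links of the two cycles are empty when epoch $i$ begins. For $j>2k+1$, the node $a_j^c$ has a single in-link, and it sends only after receiving. Hence, if $E_i(\sigma)$ occurs, then for some $c$ each of $a^c_{2k+1},\dots,a^c_{4k-1}$ sends a message during epoch $i$. This gives at least $k$ messages in that epoch.

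The expected total is therefore at least $(k/2)(1/6)k=k^2/12$, and some fixed $\sigma$ attains this bound. ∎
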